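# Gaussian-Restricted KL-Unbalanced Barycenters: Algebraic Universality and an Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Zhang proved that the Gaussian-restricted barycenters for Kullback–Leibler unbalanced optimal transport form a nonempty compact set, which is a single point at large penalties. We show how complicated this set can otherwise be. If the ratio of the two marginal penalties is rational, then every nonempty compact real algebraic set is, up to a real-analytic embedding, the exact barycenter set of finitely many nondegenerate Gaussians in some dimension. In particular, every closed smooth manifold occurs at equal penalties. The inputs are centered and diagonal, and their variances take two arbitrarily close values. At rational ratios, the same universality holds for the small-penalty Chernoff limit. For this class of inputs, rationality is necessary: if the ratio is irrational and the two variances are sufficiently close, the barycenter problem has finitely many stationary points in every dimension.

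## 1. Introduction

The Wasserstein barycenter of nondegenerate Gaussian measures is unique and Gaussian [1]. Unbalanced optimal transport (UOT) replaces the marginal constraints by divergence penalties [7]. The barycenter problem remains convex over all finite measures, but convexity is lost when the candidate must be Gaussian.

Yang and Zhang [15] study this restricted problem with two Kullback–Leibler (KL) penalties $\tau_0,\tau_1$. They prove that the minimizer set is nonempty and compact, and that it is a singleton when the penalties are scaled up far enough. As the penalties vanish, it approaches a compact set of Chernoff-affinity maximizers. They leave uniqueness at intermediate penalties open.

We ask how far the conclusion "compact" can be strengthened. A tie between two clusters of inputs would be no surprise. A curve of minimizers, however, requires an exact identity among finitely many positive analytic functions, so one might expect finiteness. We show that when $\tau_0/\tau_1$ is rational, the minimizer set can have the topology and singularities of any compact real algebraic set. For the inputs that we use, curves of minimizers are impossible when the ratio is irrational.

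### 1.1. Related work and positioning

The closest work is [15], from which we take the pairwise Gaussian formulas, the mass profile, and global attainment. The pairwise formulas are developed in [16]; an entropic counterpart is due to Janati et al. [6].

After profiling the mass, one maximizes a positive combination of kernels, as when locating the modes of a mixture. Wang [14] proved that homoscedastic Gaussian mixtures have finitely many critical points. Améndola and Rodriguez [2] and Okuno [10] extended this to arbitrary covariances, and [2] also displays a circle of modes when a negative weight is allowed. Our examples show that the corresponding finiteness statement fails for Gaussian KL-UOT barycenters, with all weights positive.

Our finiteness proof follows these papers in applying the methods of Ax [3] along an analytic arc. Here the transcendence comes from an irrational power whose exponent may be algebraic, and we combine Ax's lemmas on differentials with a positivity argument and a conjugation of that exponent.

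Realization theorems for algebraic sets go back to Mnëv [9]. Datta [5] proved one for totally mixed Nash equilibria, which are also governed by multiaffine polynomials. The difficulty in our setting is that the kernel is prescribed and nonpolynomial, the coefficients must be positive, and the maxima must be global.

### 1.2. Problem and contributions

For finite measures on $\mathbb R^d$ and $\tau_0,\tau_1>0$, set

$$
\mathsf U(\alpha,\beta)=\inf_{\gamma\ge0}\Big\{\int|x-y|^2\,d\gamma+\tau_0\,\mathrm{KL}(\gamma_0\mid\alpha)+\tau_1\,\mathrm{KL}(\gamma_1\mid\beta)\Big\},
$$

where $\gamma_0,\gamma_1$ are the marginals of $\gamma$ and $\mathrm{KL}(f\alpha\mid\alpha)=\int(f\log f-f+1)\,d\alpha$. Let $\mathcal G_d^1$ be the manifold of nondegenerate Gaussian probabilities. Given $\mu_1,\dots,\mu_n\in\mathcal G_d^1$, masses $a_i>0$, and positive weights $\lambda_i$ summing to one, a *barycenter* is a minimizer $b\nu$ of

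$$
\sum_i\lambda_i\,\mathsf U(a_i\mu_i,b\nu),\qquad b>0,\quad \nu\in\mathcal G_d^1 .
$$

All barycenters have the same mass, so we identify them with their shapes $\nu$.

The inputs form a *$(\sigma,\varepsilon)$-binary family* if

$$
\mu_i=\mathcal N\big(0,\operatorname{diag}(\sigma+\varepsilon e_{i1},\dots,\sigma+\varepsilon e_{id})\big),\qquad e_i\in\{0,1\}^d .
$$

A *copy* of $V\subset\mathbb R^N$ is the image of $V$ under a real-analytic embedding of an open neighborhood of $V$. For fixed $\tau_0,\tau_1,\sigma>0$, we prove the following.

(i) *Universality.* If $\tau_0/\tau_1\in\mathbb Q$ and $V$ is a nonempty compact real algebraic set, then for all sufficiently small $\varepsilon$ some $(\sigma,\varepsilon)$-binary family has a copy of $V$ as its barycenter set (Theorem 4.3). The dimension and the number of inputs depend on $V$ and the parameters, and we do not estimate them.

(ii) *Manifolds and the Chernoff limit.* At rational ratios, a nonempty compact smooth manifold is homeomorphic to a barycenter set exactly when it has no boundary (Corollary 4.4). Universality also holds for the Chernoff limit at these ratios, and for the global modes of logistic mixtures (Corollary 4.5).

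(iii) *Finiteness.* If $\tau_0/\tau_1\notin\mathbb Q$ and $\varepsilon$ is below a threshold independent of the dimension, every $(\sigma,\varepsilon)$-binary family has finitely many stationary points (Theorem 5.2).

Section 2 reduces binary families to a scalar kernel. Section 3 constructs a sphere of maximizers, and Section 4 cuts an arbitrary compact algebraic set out of a product of such spheres. Section 5 treats irrational ratios.

## 2. Scalar reduction for binary families

### 2.1. The profiled functional

Put $s=\tau_0+\tau_1$, $\theta=\tau_0/s$, $r_j=2/\tau_j$, $\delta=r_1-r_0$, and $c_i=\lambda_ia_i^\theta$. With $p,q$ ranging over probabilities, define

$$
\mathsf A(\mu,\nu)=\inf_{p,q}\big\{W_2^2(p,q)+\tau_0\mathrm{KL}(p\mid\mu)+\tau_1\mathrm{KL}(q\mid\nu)\big\},\qquad
\mathsf Z(\nu)=\sum_ic_i\exp\big(-\mathsf A(\mu_i,\nu)/s\big).
$$

The Gibbs weight $\omega_i(\nu)$ is the $i$th summand divided by $\mathsf Z(\nu)$. A *stationary point* is a critical point of $\mathsf Z$ on $\mathcal G_d^1$. Let

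$$
S(y)=\tfrac12\Big(\delta+\sqrt{\delta^2+4y}\Big),\qquad \varphi(y)=\frac1{S(y)-r_1}\qquad(y>r_0r_1).
$$

**Proposition 2.1** ([15, Theorems 2.1, 3.1, 3.8, Lemmas 2.3, 3.3, Appendix A]). *Let $\mu_i=\mathcal N(m_i,\Sigma_i)$ and $\nu=\mathcal N(m,\Sigma)$.*

(a) *The function $\mathsf Z$ is real analytic and attains its maximum. The barycenters are the measures $\mathsf Z(\nu)^{1/\theta}\nu$ with $\nu$ a maximizer.*

(b) *The means enter $\mathsf A(\mu_i,\nu)$ only through the summand $(m_i-m)^\top(I+r_0\Sigma_i+r_1\Sigma)^{-1}(m_i-m)$.*

(c) *Let $m_i=m=0$, $C=\Sigma^{-1}+r_1I$, $C_i=\Sigma_i^{-1}+r_0I$, and $L_i=C^{-1/2}S(C^{1/2}C_iC^{1/2})C^{-1/2}$. The optimal $p,q$ are centered Gaussians whose covariances satisfy*

$$
P_i^{-1}=C_i-r_0L_i,\qquad Q_i^{-1}=C-r_1L_i^{-1},\qquad Q_i=L_iP_iL_i. \tag{2.1}
$$

*Moreover, $\nabla_\Sigma\mathsf A(\mu_i,\nu)=\frac{\tau_1}2\Sigma^{-1}(\Sigma-Q_i)\Sigma^{-1}$.*

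The second identity in (2.1) and $C^{1/2}\Sigma C^{1/2}=I+r_1\Sigma$ give

$$
C^{1/2}(Q_i-\Sigma)C^{1/2}=r_1H(\Sigma,\Sigma_i),\qquad H(\Sigma,\Sigma_i):=\varphi(C^{1/2}C_iC^{1/2})-\Sigma. \tag{2.2}
$$

Since $S(y)(S(y)-\delta)=y$, we also have

$$
\varphi\big((x^{-1}+r_0)(x^{-1}+r_1)\big)=x\qquad(x>0). \tag{2.3}
$$

**Lemma 2.2** (Diagonal reduction). *There is $\varepsilon_0>0$, depending only on $\tau_0,\tau_1,\sigma$, such that for $\varepsilon\le\varepsilon_0$ every stationary point of a $(\sigma,\varepsilon)$-binary family has the form $\mathcal N(0,\operatorname{diag}x)$ with $x\in[\sigma,\sigma+\varepsilon]^d$.*

*Proof.* Stationarity in the mean reads $\sum_i\omega_i(I+r_0\Sigma_i+r_1\Sigma)^{-1}m=0$, so $m=0$. Stationarity in the covariance then becomes

$$
\sum_i\omega_iH(\Sigma,\Sigma_i)=0. \tag{2.4}
$$

The function $\varphi$ is operator decreasing, so

$$
\varphi\big((\sigma^{-1}+r_0)C\big)\preceq\Sigma\preceq\varphi\big(((\sigma+\varepsilon)^{-1}+r_0)C\big).
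$$

All three matrices are functions of $\Sigma$. Comparison with (2.3) places each eigenvalue of $\Sigma$ in $[\sigma,\sigma+\varepsilon]$.

The map $H$ is built from products and scalar power series. It is therefore holomorphic and bounded for complex matrices in an operator-norm ball about $(\sigma I,\sigma I)$, with radius and bound independent of $d$. As $H(\Sigma,\sigma I)$ is a scalar function of $\Sigma$, direct differentiation gives

$$
\partial_\Sigma H(\sigma I,\sigma I)=-\gamma\,\mathrm{Id},\qquad \gamma=\frac{1+r_1\sigma}{2+(r_0+r_1)\sigma}>0 .
$$

By Cauchy's estimates, $\|\partial_\Sigma H+\gamma\,\mathrm{Id}\|\le\gamma/2$ when both arguments are within a dimension-independent distance $\varepsilon_0$ of $\sigma I$. With $\omega$ frozen, the left side of (2.4) is thus injective in $\Sigma$ on this ball. Conjugation by a diagonal sign matrix preserves (2.4), so it fixes $\Sigma$. Hence $\Sigma$ is diagonal. ∎

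### 2.2. The scalar kernel

Set $k(x,y)=\exp(-\mathsf A(\mathcal N(0,y),\mathcal N(0,x))/s)$. In one dimension, (2.1) gives

$$
\tfrac{\tau_0}2(P/y-1)=(L-1)P,\qquad \tfrac{\tau_1}2(Q/x-1)=LP-Q.
$$

These parts of the KL terms cancel $W_2^2=P+Q-2LP$, leaving $k=(P/y)^{\theta/2}(Q/x)^{(1-\theta)/2}$. Write $C=x^{-1}+r_1$ and $S=S((y^{-1}+r_0)C)$. Then $Q=S/(C(S-r_1))$ and $P=QC^2/S^2$, so

$$
k(x,y)=y^{-\theta/2}x^{-(1-\theta)/2}\,(S/C)^{1/2-\theta}\,(S-r_1)^{-1/2},\qquad
\partial_x\log k=\frac{H(x,y)}{s\,x^2C}. \tag{2.5}
$$

The derivative comes from Proposition 2.1(c) and (2.2).

Call a kernel *admissible* if it is positive and analytic near $(\sigma,\sigma)$, with $\partial_xk(y,y)\equiv0$ and $\partial_x^2k(\sigma,\sigma)<0$. Call it *algebraic* if each $x\mapsto k(x,y)$ is an algebraic function. The kernel (2.5) is admissible, and it is algebraic when $\theta\in\mathbb Q$.

For any admissible kernel, put

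$$
J=[\sigma,\sigma+\varepsilon],\quad k_0=k(\cdot,\sigma),\quad k_1=k(\cdot,\sigma+\varepsilon),\quad R=\frac{k_1}{k_0},\quad p=-\frac{(\log k_0)'}{(\log R)'},
$$

$$
Z(x)=\sum_ic_i\prod_{j=1}^dk_{e_{ij}}(x_j),\qquad x\in J^d. \tag{2.6}
$$

For the kernel (2.5), $Z(x)=\mathsf Z(\mathcal N(0,\operatorname{diag}x))$, because all matrices in (2.1) are then diagonal. We keep the notation $\omega_i$ for the normalized summands.

**Lemma 2.3.** *Let $k$ be admissible and $\Gamma=-\partial_x^2\log k(\sigma,\sigma)>0$. Uniformly on $J$ as $\varepsilon\downarrow0$,*

$$
(\log R)'=(1+o(1))\Gamma\varepsilon,\qquad p'=(1+o(1))/\varepsilon .
$$

*For small $\varepsilon$, the function $p$ maps $J$ bijectively onto $[0,1]$, and every critical point or maximizer of $Z$ on $J^d$ satisfies*

$$
p(x_j)=\sum_i\omega_ie_{ij}\qquad(1\le j\le d). \tag{2.7}
$$

*Proof.* Differentiating $\partial_x\log k(y,y)=0$ gives $\partial_x\partial_y\log k(\sigma,\sigma)=\Gamma$, and hence the first estimate. Both $\log k_0$ and $\log k_1$ are concave on $J$, with critical points at its two ends. Thus $0\le p\le1$, $p(\sigma)=0$, and $p(\sigma+\varepsilon)=1$. Differentiating $(1-p)(\log k_0)'+p(\log k_1)'=0$ gives $p'(\log R)'=\Gamma+o(1)$. Finally,

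$$
\partial_j\log Z=(\log R)'(x_j)\Big(\sum_i\omega_ie_{ij}-p(x_j)\Big).
$$

This derivative never points out of $J$ at an endpoint, so it vanishes at every maximizer. ∎

## 3. A sphere of maximizers

Throughout this section, $k$ is admissible and algebraic, $N\ge1$, and $D=N+3$.

We start from a product mixture with a nearly degenerate maximum and touch its deficit from below by a polynomial along a submanifold. That polynomial then supplies the weights of a larger mixture. Near-degeneracy is what keeps these weights positive.

### 3.1. A nearly critical product

For an integer $\ell\ge1$ and $\pi_1,\dots,\pi_D\in(0,1)$, set

$$
h_j=(1-\pi_j)k_0^\ell+\pi_jk_1^\ell,\qquad \xi_j=\pi_jk_1^\ell/h_j .
$$

Since $R'>0$, $\xi_j$ is an analytic coordinate on $J$, with compact range $I_j\subset(0,1)$. In these coordinates define

$$
b_j(\xi_j)=-\log\frac{h_j}{\max_Jh_j},\qquad B(\xi)=1-\exp\Big(-\sum_{j=1}^Db_j(\xi_j)\Big).
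$$

**Lemma 3.1.** *For all sufficiently small $\varepsilon$, one can choose $\ell$ and the $\pi_j$ so that:*

(a) *each $b_j$ has a unique zero $\xi_j^*$, which is interior to $I_j$ and satisfies $b_j''(\xi_j^*)>0$;*

(b) $\sum_j\xi_j^*(1-\xi_j^*)\,b_j''(\xi_j^*)<1$;

(c) *some real polynomial $\Pi(\xi,y)$ satisfies $\Pi(\xi,B(\xi))\equiv0$ and $\partial_y\Pi(\xi^*,0)=1$.*

*Proof.* On the interior of $J$, let $\chi=p'/[p(1-p)(\log R)']$. Lemma 2.3 gives $\inf\chi\ge(4+o(1))/(\Gamma\varepsilon^2)$. Choose $\ell$ with $\ell<\inf\chi\le\ell+1$. Then $\ell>2D$ for small $\varepsilon$, and the open set $O=\{\chi<\ell+2\}$ is nonempty.

The product $\psi=\prod_jk_0(x_j)^\ell$ is an analytic algebraic function of the coordinates $\rho_j=R(x_j)^\ell$. Let $\Pi_0(\rho,y)$ be a nonzero polynomial of least degree in $y$ with $\Pi_0(\rho,\psi(\rho))\equiv0$. By minimality and analyticity, $\partial_y\Pi_0(\rho,\psi(\rho))\ne0$ on a dense set. Take $x^*\in O^D$ in this set, and choose $\pi_j$ so that $\xi_j^*:=\xi_j(x_j^*)=p(x_j^*)$. We have

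$$
\rho_j=\frac{(1-\pi_j)\xi_j}{\pi_j(1-\xi_j)},\qquad \psi=\text{const}\cdot(1-B)\prod_j(1-\xi_j).
$$

Substituting into $\Pi_0$, clearing denominators, and normalizing proves (c).

Next, $d\log h_j/dx=\ell(\xi_j-p)(\log R)'$ and $d\xi_j/dx=\ell\,\xi_j(1-\xi_j)(\log R)'$. Therefore

$$
b_j'(\xi_j)=\frac{p-\xi_j}{\xi_j(1-\xi_j)},\qquad
\frac{d}{dx}\Big(\log\frac p{1-p}-\log\frac{\xi_j}{1-\xi_j}\Big)=(\chi-\ell)(\log R)'>0 .
$$

Thus $b_j'$ is negative before $\xi_j^*$ and positive after it. Moreover,

$$
\xi_j^*(1-\xi_j^*)\,b_j''(\xi_j^*)=\chi(x_j^*)/\ell-1\in(0,2/\ell).
$$

This proves (a) and (b). ∎

### 3.2. Polynomial contact

Fix these choices and write $\xi=(z,w)$, with $z=(z_0,\dots,z_N)$ and $w=(w_1,w_2)$. The next construction is a Newton step for $\Pi$, corrected by a sum of squares.

**Lemma 3.2** (Polynomial minorant). *There are polynomials $F,G_1,G_2$ vanishing at $\xi^*$ such that:*

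(a) *$\partial_w(G_1,G_2)(\xi^*)$ is invertible;*

(b) *near $\xi^*$ one has $F\le B$, with equality exactly where $G_1=G_2=0$;*

(c) *$F>0$ on $[0,1]^D\setminus\{\xi^*\}$.*

*Proof.* Translate $\xi^*$ to the origin. For a small $\eta>0$, put

$$
T=\eta w_1+|\xi|^2,\qquad u=B-T,\qquad U=\int_0^1\partial_y\Pi(\xi,T+\lambda u)\,d\lambda .
$$

Then $U(0)=1$, and the polynomial $G_1:=-\Pi(\xi,T)$ equals $Uu$ near the origin. Choose an affine function $A$ with $A(0)=1$ such that $v:=1-AU$ has linear part $-\eta w_2$. Thus $(u,v)=-\eta w+O(|\xi|^2)$.

The difference $U-\partial_y\Pi(\xi,T)$ is an analytic multiple of $u$. Hence $1-A\,\partial_y\Pi(\xi,T)=v+Wu$ with $W$ analytic. Define the polynomial

$$
G_2=1-A\,\partial_y\Pi(\xi,T)-W(0)G_1 .
$$

Then $(G_1,G_2)^\top=(I+O(|\xi|))(u,v)^\top$, which gives (a). For $\Lambda\ge0$, let

$$
F=T+AG_1+(\Lambda|\xi|^2-1)(G_1^2+G_2^2).
$$

Since $B-T-AG_1=uv$, we obtain

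$$
B-F=u^2+uv+v^2+O(|\xi|)(u^2+v^2).
$$

This proves (b) for every $\Lambda$. It also gives $F=B-\eta^2(w_1^2+w_1w_2+w_2^2)+O(|\xi|^3)$. The Hessian of $B$ at the origin is positive definite, and $F$ is nondecreasing in $\Lambda$. For small $\eta$, it follows that $F>0$ on a punctured open ball independent of $\Lambda$.

Now let $\xi\neq0$ be any real common zero of $G_1,G_2$, so that $F(\xi)=T(\xi)$. If $T(\xi)\le0$, then $|\xi|\le\eta$ and $|T(\xi)|\le\eta^2$. For small $\eta$, local uniqueness of the root of $\Pi(\xi,\cdot)$ forces $T(\xi)=B(\xi)>0$, a contradiction. Thus $F(\xi)>0$ at all such zeros. By compactness, a large $\Lambda$ makes $F$ positive on the cube outside the ball. ∎

### 3.3. Polarization and positive weights

We use the classical polarization underlying the Bernstein form of a polynomial. For a polynomial $f$ and $M\ge\max(2,\deg f)$, replace each variable $\xi_j$ by $M$ variables $\xi_{j1},\dots,\xi_{jM}$. Replace each power $\xi_j^q$ by the average $E_q$ of all products of $q$ distinct such variables. The resulting polynomial $f^{[M]}$ is multiaffine. Write

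$$
\bar\xi_j=\frac1M\sum_a\xi_{ja},\qquad \operatorname{Var}(\xi)=\frac1M\sum_{j,a}(\xi_{ja}-\bar\xi_j)^2 .
$$

**Lemma 3.3.** *With constants depending only on $f$,*

$$
|f^{[M]}(\xi)-f(\bar\xi)|\le C_f\operatorname{Var}(\xi)/M \tag{3.1}
$$

*on the unit cube, and at each vertex $e$ of that cube,*

$$
f^{[M]}(e)=f(\bar e)-\frac1{2M}\sum_j\bar e_j(1-\bar e_j)\,\partial_j^2f(\bar e)+O(M^{-2}). \tag{3.2}
$$

*Proof.* Fix $j$ and sample $X_1,X_2,\dots$ without replacement from $\xi_{j1},\dots,\xi_{jM}$. For $1\le q<M$,

$$
0\le E_1E_q-E_{q+1}=\frac q{2M}\,\mathbb E\big[(X_1-X_2)^2X_3\cdots X_{q+1}\big]\le\frac{q\operatorname{Var}(\xi)}{M-1}.
$$

Induction gives (3.1) for powers. At a vertex,

$$
E_q=\prod_{a=0}^{q-1}\frac{M\bar e_j-a}{M-a}=\bar e_j^{\,q}-\frac{q(q-1)}{2M}\,\bar e_j^{\,q-1}(1-\bar e_j)+O(M^{-2}),
$$

which is (3.2) for powers. Multiply over $j$ and sum over monomials. ∎

Choose a neighborhood $\mathcal U\subset\prod_jI_j$ of $\xi^*$ on which Lemma 3.2(b) holds and $\partial_w(G_1,G_2)$ is invertible. Arrange that $\{G_1=G_2=0\}\cap\mathcal U$ is an analytic graph $w=w(z)$ over a ball on which $g(z):=B(z,w(z))$ has positive-definite Hessian. We may also assume that, for some $\kappa>0$,

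$$
b_j(y)\ge b_j(\xi_j)+b_j'(\xi_j)(y-\xi_j)+\kappa(y-\xi_j)^2\qquad(\xi\in\mathcal U,\ y\in I_j). \tag{3.3}
$$

Indeed, the corresponding second divided difference is continuous, and by Lemma 3.1(a) it is positive for all $y\in I_j$ when $\xi_j=\xi_j^*$.

For small $t>0$, the set

$$
\mathcal S_t=\{\xi\in\mathcal U:\ G_1=G_2=0,\ F=t\}
$$

is the graph over the boundary of the compact strictly convex body $\{g\le t\}$. It is an analytic $N$-sphere.

**Proposition 3.4.** *For all sufficiently large $M$, and then all sufficiently small $t>0$, the multiaffine polynomial*

$$
\mathcal P=1+\frac{M}{1-t}\big(F^{[M]}-t\big)
$$

*is positive on $[0,1]^{DM}$. On $\prod_jI_j^M$, the function*

$$
Y(\xi)=(1-t)^{-M}\,\mathcal P(\xi)\exp\Big(-\sum_{j,a}b_j(\xi_{ja})\Big)
$$

*satisfies $Y\le\exp(-\operatorname{Var})$. Moreover, $Y=1$ exactly when $\operatorname{Var}=0$ and $\bar\xi\in\mathcal S_t$.*

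*Proof.* Assume $(M+1)t\le1/4$, so that $(1-t)^{-M}\le2$.

*Step 1: positivity.* Put $\Delta(\xi)=\frac12\sum_j\xi_j(1-\xi_j)\partial_j^2F(\xi)$. Since $B-F$ has a local minimum at $\xi^*$, Lemma 3.1(b) gives $\Delta<1/2$ near $\xi^*$. On the rest of $[0,1]^D$, $F$ has a positive lower bound. Hence $MF-\Delta\ge-1/2$ on $[0,1]^D$ for large $M$. By (3.2), at every vertex,

$$
(1-t)\mathcal P(e)=1-(M+1)t+MF(\bar e)-\Delta(\bar e)+O(1/M)>0 .
$$

A multiaffine function that is positive at the vertices is positive on the cube.

*Step 2: the case $\bar\xi\notin\mathcal U$.* Taking $\xi=\xi^*$ in (3.3) gives $\sum_{j,a}b_j(\xi_{ja})\ge\kappa M|\bar\xi-\xi^*|^2$. As $\mathcal P=O(M)$, it follows for large $M$ that $Y<\exp(-D)\le\exp(-\operatorname{Var})$.

*Step 3: the case $\bar\xi\in\mathcal U$.* By (3.3), (3.1), and $1+y\le\exp y$,

$$
(1-t)^{-M}\exp\Big(-\sum_{j,a}b_j(\xi_{ja})\Big)\le\Big(1-\frac{B(\bar\xi)-t}{1-t}\Big)^M\exp(-\kappa M\operatorname{Var}),
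$$

$$
\mathcal P\le\exp\Big(M\,\frac{F(\bar\xi)-t}{1-t}+2C_F\operatorname{Var}\Big).
$$

Using $1+y\le\exp y$ once more, we find

$$
Y\le\exp\Big(-M\,\frac{B(\bar\xi)-F(\bar\xi)}{1-t}-(\kappa M-2C_F)\operatorname{Var}\Big),
$$

with strict inequality unless $B(\bar\xi)=t$. For $\kappa M\ge2C_F+1$, this proves the bound. It also shows that $Y=1$ requires $\operatorname{Var}=0$ and $F(\bar\xi)=B(\bar\xi)=t$, that is, $\bar\xi\in\mathcal S_t$. Conversely, these conditions give $Y=1$ by substitution. ∎

## 4. Universality at rational penalty ratios

### 4.1. Algebraic sets in a product of spheres

Let $V$ be a nonempty compact real algebraic set. By Schmüdgen's theorem [12], a polynomial that is strictly positive on $V$ agrees on $V$ with a sum of squares of polynomials. Thus $\varrho^2-|x|^2=\sum_aq_a(x)^2$ on $V$ for large $\varrho$. The polynomial embedding $x\mapsto(x,(q_a(x))_a)/\varrho$ sends $V$ to an algebraic subset of a unit sphere. After a translation, we may assume that $V$ lies in the unit sphere centered at $(2,\dots,2)\in\mathbb R^N$.

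Homogenize the equations of $V$, including that of the sphere. The real zero set of the resulting forms is exactly the cone

$$
\widehat V=\{\lambda(1,v):\lambda\in\mathbb R,\ v\in V\}\subset\mathbb R^{N+1}.
$$

Every nonzero point of $\widehat V$ has all its coordinates nonzero. We apply Section 3 with this $N$.

Stereographic projection onto one sphere would produce $V$ together with the center of projection. Using $N+1$ spheres removes the extra point.

**Lemma 4.1.** *There is $M_0$ such that, for all small $t>0$, some polynomial $f\ge0$ of degree at most $M_0$ on $(\mathbb R^D)^{N+1}$ has a copy of $V$ as its zero set in $\mathcal S_t^{N+1}$.*

*Proof.* For $0\le l\le N$, let $o^l\in\mathcal S_t$ maximize $z_l$. Then $\nabla g(z(o^l))$ is a nonzero multiple of the $l$th coordinate vector. Put $G=(G_1,G_2,F-t)^\top$ and write

$$
G(\xi)=K^l(\xi)(\xi-o^l),\qquad K^l(\xi)=\int_0^1G'\big(o^l+\lambda(\xi-o^l)\big)\,d\lambda .
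$$

Split this polynomial matrix into its $z$- and $w$-columns, and define

$$
\Theta_l(\xi;y)=\det\big[\,K^l_z(\xi)\,y\ \big|\ K_w^l(\xi)\,\big],\qquad y\in\mathbb R^{N+1}.
$$

For $\xi\in\mathcal S_t$, the equation $G(\xi)=0$ gives $\Theta_l(\xi;z(\xi)-z(o^l))=0$. At $\xi=o^l$, adding $K_w^l\,w'(z)y$ to the first column turns that column into $(0,0,\nabla g\cdot y)^\top$. Hence $\Theta_l(o^l;y)$ is a nonzero multiple of $y_l$.

For $(\xi^0,\dots,\xi^N)\in\mathcal S_t^{N+1}$, put $\zeta^l=z(\xi^l)-z(o^l)$. Require that every $\zeta^l$ lie in $\widehat V$, and that the linear system

$$
\zeta^l\wedge y=0,\qquad \Theta_l(\xi^l;y)=0\qquad(0\le l\le N) \tag{4.1}
$$

have a solution $y\neq0$. These conditions say that the forms defining $\widehat V$ vanish at each $\zeta^l$ and that all $(N+1)$-minors of (4.1) vanish. Let $f$ be the sum of the squares of these polynomials. Its degree is bounded independently of $t$.

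Suppose that $f=0$, and let $y\ne0$ solve (4.1). If $\zeta^l=0$, then $\xi^l=o^l$ and $y_l=0$. Since $y\neq0$, some $\zeta^l$ is nonzero, and so $y\in\widehat V$. All coordinates of $y$ are then nonzero, so every $\zeta^l$ is nonzero. After scaling, $y=(1,v)$ with $v\in V$, and $z(\xi^l)$ is a second intersection of the line $z(o^l)+\mathbb Ry$ with $\{g=t\}$.

Conversely, for any $v\in(0,\infty)^N$, this line is transversal to $\{g=t\}$ at $z(o^l)$. By strict convexity it has exactly one further intersection, which is also transversal. The resulting tuple $\iota(v)\in\mathcal S_t^{N+1}$ is analytic in $v$ and satisfies (4.1). The map $\iota$ is an embedding, because $(1,v)=\zeta^0/\zeta^0_0$. The zero set of $f$ in $\mathcal S_t^{N+1}$ is therefore the copy $\iota(V)$. ∎

### 4.2. Realization as a barycenter set

**Proposition 4.2.** *Let $k$ be an admissible algebraic kernel and $V$ a nonempty compact real algebraic set. For all sufficiently small $\varepsilon>0$, there are $d,n$, vectors $e_i\in\{0,1\}^d$, and coefficients $c_i>0$ such that the maximizers of (2.6) on $J^d$ form a copy of $V$.*

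*Proof.* *Step 1: the inputs.* Choose $M\ge M_0$ and then $t$ so that Proposition 3.4 and Lemma 4.1 both apply. Take $N+1$ disjoint arrays of variables $\xi^l=(\xi^l_{ja})$, and set

$$
\widehat{\mathcal P}=\prod_{l=0}^N\mathcal P(\xi^l)-\eta f^{[M]} .
$$

This polynomial is multiaffine, and it is positive at all vertices when $\eta>0$ is small.

Give each index $(l,j,a)$ a group of $\ell$ coordinates, so that $d=\ell(N+1)DM$. For each binary array $e=(e^l_{ja})$, form one input by repeating every bit throughout its group. Its coefficient is

$$
c_e=\widehat{\mathcal P}(e)\prod_{l,j,a}\pi_j^{\,e^l_{ja}}(1-\pi_j)^{1-e^l_{ja}}>0 .
$$

*Step 2: the maximizers.* By (2.7) and the injectivity of $p$, every maximizer is constant on each group, say with value $x^l_{ja}$. At such points, with $\xi^l_{ja}=\xi_j(x^l_{ja})$, multiaffine interpolation gives

$$
Z(x)=\widehat{\mathcal P}(\xi)\prod_{l,j,a}h_j(x^l_{ja}).
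$$

Up to a positive constant factor, this equals $\prod_lY(\xi^l)-\eta E(\xi)f^{[M]}(\xi)$, where $E$ is positive, bounded, and independent of $\eta$. Put $\operatorname{Var}=\sum_l\operatorname{Var}(\xi^l)$. By Proposition 3.4 and (3.1), the last expression is at most

$$
\exp(-\operatorname{Var})+\eta C'\operatorname{Var}-\eta E(\xi)f(\bar\xi),
$$

with $C'$ independent of $\eta$. Since $\operatorname{Var}$ is bounded and $f\ge0$, a small $\eta$ makes this less than one whenever $\operatorname{Var}>0$.

When $\operatorname{Var}=0$, the normalized value is at most one. Equality holds exactly when every $\bar\xi^l$ lies in $\mathcal S_t$ and $f(\bar\xi)=0$. By Lemma 4.1, these points form a copy of $V$. The passage from $\bar\xi$ to $x$ is an analytic embedding, which completes the proof. ∎

**Theorem 4.3** (Universality). *Let $\tau_0,\tau_1,\sigma>0$ with $\tau_0/\tau_1\in\mathbb Q$, and let $V$ be a nonempty compact real algebraic set. For all sufficiently small $\varepsilon>0$, there are a dimension $d$ and a finite $(\sigma,\varepsilon)$-binary family, with unit masses and positive weights, whose barycenter set in $\mathcal G_d^1$ is a copy of $V$.*

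*Proof.* Apply Proposition 4.2 to the kernel (2.5), and take $a_i=1$ and $\lambda_i\propto c_i$. By Proposition 2.1(a) and Lemma 2.2, the maximum of $\mathsf Z$ is attained, and only at points $\mathcal N(0,\operatorname{diag}x)$ with $x\in J^d$. The barycenters therefore correspond exactly to the maximizers of $Z$. ∎

**Corollary 4.4.** *Let $\tau_0/\tau_1\in\mathbb Q$. A nonempty compact smooth manifold is homeomorphic to the barycenter set of some finite family of nondegenerate Gaussians if and only if its boundary is empty. In that case it is diffeomorphic to one.*

*Proof.* By the Nash–Tognoli theorem [4, Chapter 14], every closed smooth manifold is diffeomorphic to a nonsingular compact real algebraic set, so Theorem 4.3 applies. Conversely, a barycenter set $X$ is a level set of the analytic function $\mathsf Z$. By Sullivan's theorem [13], the pair $(X,X\setminus\{x\})$ has odd Euler characteristic at every point of a real-analytic set. At a boundary point of a manifold, this characteristic is zero. ∎

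When $V$ is a manifold of positive dimension, the Hessian is singular at every barycenter. The nondegeneracy hypothesis of the local linear convergence theorem [15, Theorem 5.13] can thus fail at all global minimizers.

### 4.3. The Chernoff limit and logistic mixtures

The small-penalty limit in [15] is $\mathsf Z_0(\nu)=\sum_ic_i\int f_{\mu_i}^\theta f_\nu^{1-\theta}$, where $f_\mu$ denotes the density of $\mu$. Its maximizer set is nonempty and compact [15, Theorem 6.14].

**Corollary 4.5.** *Let $V$ be a nonempty compact real algebraic set.*

(a) *If $\theta\in\mathbb Q\cap(0,1)$, then for some binary family the maximizers of $\mathsf Z_0$ form a copy of $V$.*

(b) *In some dimension $d$, a finite mixture of translates of the product of $d$ standard logistic densities has a copy of $V$ as its set of global modes.*

*Proof.* (a) For $\mu_i=\mathcal N(0,\Sigma_i)$ and $D_i=(1-\theta)\Sigma_i+\theta\Sigma$, the affinity equals

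$$
(\det\Sigma_i)^{(1-\theta)/2}(\det\Sigma)^{\theta/2}(\det D_i)^{-1/2}\exp\big(-\tfrac12\theta(1-\theta)\,m^\top D_i^{-1}m\big).
$$

At a critical point, $m=0$ and (2.4) holds with $H(\Sigma,\Sigma_i)=\Sigma^{-1}-D_i^{-1}$. Operator monotonicity of inversion gives $\sigma I\preceq\Sigma\preceq(\sigma+\varepsilon)I$. Also $\partial_\Sigma H(\sigma I,\sigma I)=-(1-\theta)\sigma^{-2}\mathrm{Id}$, so the injectivity argument of Lemma 2.2 makes $\Sigma$ diagonal for small $\varepsilon$, uniformly in $d$. The scalar kernel $y^{(1-\theta)/2}x^{\theta/2}((1-\theta)y+\theta x)^{-1/2}$ is admissible and algebraic, and Proposition 4.2 applies.

(b) With $x=\exp u$ and $y=\exp v$, the logistic density at $u-v$ is $xy/(x+y)^2$. This kernel is admissible and algebraic. It increases strictly for $x<y$ and decreases strictly for $x>y$, so all modes lie in $J^d$. Apply Proposition 4.2. ∎

## 5. Finiteness at irrational penalty ratios

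### 5.1. Logarithmic differentials

Let $\mathbb F$ be the fraction field of the real-analytic functions on an open interval, and let $\Omega=\Omega_{\mathbb F/\mathbb R}$ be its space of Kähler differentials. Differentiation induces an $\mathbb F$-linear functional $\langle\cdot\rangle$ on $\Omega$, with $\langle\mathrm df\rangle=\dot f$. For an analytic *algebraic* function $\phi$ of one variable, differentiating its minimal polynomial gives $\mathrm d(\phi(x))=\phi'(x)\,\mathrm dx$. We use this chain rule only for algebraic $\phi$.

A *logarithmic form* is an element $\mathrm df/f$ with $f\in\mathbb F^\times$. Parts (a) and (b) below are the two ingredients of Ax's method [3].

**Lemma 5.1.**

(a) *Logarithmic forms that are linearly independent over $\mathbb Q$ are linearly independent over $\mathbb R$.*

(b) *Let $\eta_1,\dots,\eta_q$ be real linear combinations of logarithmic forms, with $\langle\eta_i\rangle=0$. Then the space of $\mathbb F$-linear relations among them has a basis of real vectors.*

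(c) *Let $g_1,\dots,g_q$ be analytic functions that are all positive or all negative. For $\zeta_j\in\Omega$, the contractions of $\sum_jg_j\,\zeta_j\otimes\zeta_j$ with linear functionals form the whole $\mathbb F$-span of the $\zeta_j$.*

*Proof.* (a) By [11, Proposition 4], if $\sum_ac_a\,\mathrm df_a/f_a=0$ with $c_a\in\mathbb R$ independent over $\mathbb Q$, then each $f_a$ is algebraic over $\mathbb R$, so $\mathrm df_a=0$. Given a real relation, expand its coefficients in a $\mathbb Z$-basis $(c_a)$ of the group they generate. It then splits into integer relations, all of which are trivial by assumption.

(b) The Lie derivative $\mathcal L(f\,\mathrm dg)=\dot f\,\mathrm dg+f\,\mathrm d\dot g$ is well defined on $\Omega$ [3, 11], and $\mathcal L(\mathrm df/f)=\mathrm d(\dot f/f)$. Thus $\mathcal L\eta_i=\mathrm d\langle\eta_i\rangle=0$, and the relation space is stable under componentwise differentiation. The derivative of a vector in its reduced echelon basis vanishes at all pivots, so it is zero.

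(c) If contraction with a functional $\lambda$ on the span gives zero, then $\sum_jg_j\lambda(\zeta_j)^2=0$, and hence $\lambda=0$. Contraction is therefore injective from the dual of the span into the span, and so it is onto. ∎

### 5.2. Exclusion of stationary arcs

**Theorem 5.2** (Finiteness). *Let $\tau_0,\tau_1,\sigma>0$ with $\tau_0/\tau_1\notin\mathbb Q$. There is $\varepsilon_1>0$, depending only on these three numbers, such that for $0<\varepsilon\le\varepsilon_1$ every finite $(\sigma,\varepsilon)$-binary family has finitely many stationary points, whatever its dimension, masses, and weights. In particular, it has finitely many barycenters.*

*Proof.* Choose $\varepsilon_1$ so that Lemmas 2.2 and 2.3 apply, with $p'>0$ and $R'>0$ on $J$. Let $S_0>S_1$ be the values of $S$ in (2.5) for $y=\sigma$ and $y=\sigma+\varepsilon$. Then

$$
R=\alpha\beta^{\vartheta},\qquad \vartheta=\tfrac12-\theta\notin\mathbb Q,\qquad
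\alpha=\text{const}\cdot\Big(\frac{S_0-r_1}{S_1-r_1}\Big)^{1/2},\qquad \beta=\frac{S_1}{S_0}.
$$

The functions $\alpha$ and $\beta$ are algebraic. So is $p$, by the derivative formula in (2.5). As $\delta\neq0$,

$$
\frac{d\log\beta}{d\log C}=\frac\delta2\Big(\frac1{2S_0-\delta}-\frac1{2S_1-\delta}\Big)\neq0 ,
$$

so $(\log\beta)'$ has one strict sign on $J$.

Suppose that there are infinitely many stationary points. The solutions of (2.7) in $J^d$ then form an infinite compact semianalytic set. By curve selection [8, §19], this set contains a nonconstant analytic arc. Along the arc, regard $x_j$ and $\omega_i$ as elements of $\mathbb F$.

*Step 1: two symmetric tensors.* For $i<n$, define the logarithmic forms

$$
u_i=\sum_j(e_{ij}-e_{nj})\frac{\mathrm d\beta(x_j)}{\beta(x_j)},\qquad
v_i=\frac{\mathrm d\omega_i}{\omega_i}-\frac{\mathrm d\omega_n}{\omega_n}-\sum_j(e_{ij}-e_{nj})\frac{\mathrm d\alpha(x_j)}{\alpha(x_j)},
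$$

and put $\eta_i=v_i-\vartheta u_i$. Since $\omega_i/\omega_n=(c_i/c_n)\prod_jR(x_j)^{e_{ij}-e_{nj}}$, we have $\langle\eta_i\rangle=0$. From $\sum_i\omega_i=1$ and (2.7),

$$
\sum_{i<n}(e_{ij}-e_{nj})\,\mathrm d\omega_i=p'(x_j)\,\mathrm dx_j .
$$

Consequently,

$$
\sum_{i<n}\mathrm d\omega_i\otimes\eta_i=\sum_{i\le n}\frac{\mathrm d\omega_i\otimes\mathrm d\omega_i}{\omega_i}-\sum_jp'(x_j)(\log R)'(x_j)\,\mathrm dx_j\otimes\mathrm dx_j, \tag{5.1}
$$

$$
\sum_{i<n}\mathrm d\omega_i\otimes u_i=\sum_jp'(x_j)(\log\beta)'(x_j)\,\mathrm dx_j\otimes\mathrm dx_j. \tag{5.2}
$$

*Step 2: a lower bound from positivity.* Let

$$
\mathcal R=\Big\{a\in\mathbb R^{n-1}:\sum_ia_i\eta_i=0\Big\},\qquad \rho=n-1-\dim\mathcal R,\qquad
\mathcal E=\Big\{\sum_ia_iu_i:a\in\mathcal R\Big\}.
$$

By Lemma 5.1(b), the $\mathbb F$-span of the $\eta_i$ has dimension $\rho$.

The tensor (5.1) is symmetric, and $\langle\cdot\rangle$ annihilates its second factor. Contracting the first factor therefore gives $\sum_{i<n}\dot\omega_i\eta_i=0$. By Lemma 5.1(b), every real linear form vanishing on $\mathcal R$ vanishes on $(\dot\omega_i)_{i<n}$. Such a form is constant on $(\omega_i)_{i<n}$, so $(\mathrm d\omega_i)_{i<n}\in\mathcal R\otimes_{\mathbb R}\Omega$.

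It follows that the left side of (5.1) is zero. By Lemma 5.1(c), the $\mathrm d\omega_i$ and the $\mathrm dx_j$ then have the same $\mathbb F$-span $\mathcal W$. This space contains all the $\eta_i$. The functional $\langle\cdot\rangle$ vanishes on them but not on $\mathcal W$, since the arc is nonconstant. Hence $\rho<\dim_{\mathbb F}\mathcal W$.

Similarly, the left side of (5.2) can be written with all second factors in $\mathcal E$. Lemma 5.1(c) shows that $\mathcal E$ spans $\mathcal W$ over $\mathbb F$. Thus

$$
\dim_{\mathbb R}\mathcal E\ge\dim_{\mathbb F}\mathcal W>\rho . \tag{5.3}
$$

*Step 3: an upper bound from conjugation.* Choose, among the $u_i$ and $v_i$, a basis of their $\mathbb Q$-span. By Lemma 5.1(a), it is independent over $\mathbb R$. In this basis, the maps $a\mapsto\sum_ia_iu_i$ and $a\mapsto\sum_ia_iv_i$ have rational matrices $\mathbf U$ and $\mathbf V$, with

$$
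\mathcal R=\ker(\mathbf V-\vartheta\mathbf U),\qquad \rho=\operatorname{rank}(\mathbf V-\vartheta\mathbf U).
$$

The $(\rho+1)$-minors of $\mathbf V-X\mathbf U$ belong to $\mathbb Q[X]$ and vanish at $\vartheta$. If $\vartheta$ is transcendental, they vanish identically. Otherwise they vanish at all conjugates of $\vartheta$, of which there are at least two. In either case, $\operatorname{rank}(\mathbf V-\vartheta'\mathbf U)\le\rho$ for some complex $\vartheta'\neq\vartheta$.

On $\mathcal R$ we have $\mathbf V-\vartheta'\mathbf U=(\vartheta-\vartheta')\mathbf U$. Therefore $\dim_{\mathbb R}\mathcal E=\dim\mathbf U(\mathcal R)\le\rho$, contradicting (5.3). ∎

## 6. Conclusion and perspectives

At rational penalty ratios, the compactness theorem of [15] cannot be improved to finiteness, smoothness, or any topological restriction that excludes a nonempty compact real algebraic set. This remains true for centered commuting inputs with condition numbers arbitrarily close to one. For binary families with sufficiently close variances, Theorems 4.3 and 5.2 show that a continuum of barycenters is possible exactly when $\tau_0/\tau_1$ is rational.

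Two questions remain. The proof of Theorem 5.2 uses the two-level structure to make (5.2) definite, and we do not know whether finiteness holds for arbitrary Gaussian inputs at irrational ratios. We also do not know the smallest dimension, or the smallest number of inputs, that permits a circle of barycenters.
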